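\documentclass[oribibl,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\QSAT}{\mbox{\rm QSAT}}
\newcommand{\NAE}{\mbox{\rm NAE}}
\newcommand{\CC}{{\cal C}}

\begin{document}
\sloppy

\title{Beating Exhaustive Search for Quantified Boolean Constraints:
Algorithms and a Conditional Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Hemaspaandra proved that evaluating quantified Boolean constraints with
$i\geq2$ quantifier blocks is either in P or $\Sigma_i^p$-complete. We ask
which of the complete problems can be solved in time $(2-\varepsilon)^n$,
where $n$ is the number of variables.

We identify a combinatorial property of constraints, opacity, that gives
such an algorithm at every level of the polynomial hierarchy. For every
other intractable finite set of constraints, such algorithms at all levels
would beat exhaustive search for every problem with $n$-bit witnesses,
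$O(n)$-bit inputs, and a verifier running in polynomial time and space
$O(\sqrt n)$. Assuming that this is impossible, we obtain a complete
classification at all sufficiently high levels, and a second one for
unbounded alternation.

For constraints of arity at most three the two criteria coincide and can
be read off the truth tables. In particular, quantified not-all-equal
3-SAT has, unconditionally, a deterministic $(2-\varepsilon)^n$ algorithm
for any number of alternations, while not-all-equal 4-SAT lies on the hard
side.

\noindent{\bf Keywords:} quantified Boolean formulas, Boolean constraints,
exponential-time algorithms, dichotomy, polynomial hierarchy
\end{abstract}

\section{Introduction}

Schaefer~\cite{sch} divided the Boolean constraint satisfaction problems
into those in P and those that are NP-complete. Hemaspaandra~\cite{hem}
carried this division through the polynomial hierarchy. For a finite set
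$\CC$ of constraints, let $\QSAT_i(\CC)$ be the problem of evaluating a
conjunction of constraints from $\CC$ preceded by $i$ quantifier blocks.
For $i\geq2$, this problem is in P if $\CC$ is Horn, anti-Horn, affine, or
bijunctive, and is $\Sigma_i^p$-complete otherwise. The same criterion
separates P from PSPACE-complete for the problem $\QSAT(\CC)$ with
unbounded alternation~\cite{sch,cks,dal}.

The hardness proofs replace each clause by a gadget with new existential
variables. This is harmless for polynomial-time reductions, but it hides
how the problems compare with exhaustive search, which takes about $2^n$
steps on $n$ variables. Say that a problem has {\em savings} if it can be
solved in time $2^{(1-\varepsilon)n}$, up to a polynomial factor, for some
$\varepsilon>0$. With one quantifier block, simple branching gives savings
for every finite $\CC$. Which sets $\CC$ keep their savings as blocks are
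added?

The closest earlier work is by Calabro, Impagliazzo, and
Paturi~\cite{cip}. They reduced $k$-SAT to $\forall\exists$ 3CNF formulas
with almost no increase in the number of variables, and they found savings
under certain restrictions on how universal and existential variables meet
in clauses. Grigorjew and Lampis~\cite{gl} give related reductions.
Santhanam and Williams~\cite{sw} evaluate polynomial-size CNF formulas with
$i$ blocks in randomized time $2^{n-n^{1/(i+1)}}$, and also in time
$2^{n-\Omega(i)}$; neither bound gives savings for fixed $i$. The
dependence of the running time on the constraints has been studied for
satisfiability by Jonsson et al.~\cite{jlnz} and by Lagerkvist and
Wahlstr\"om~\cite{lw}. We know of no such classification for quantified
formulas.

Lower bounds of this kind used to rest on the Strong Exponential Time
Hypothesis. Preprints that have appeared since October 2026 give
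subexponential algorithms for $k$-SAT (see~\cite{mit,ring}), so we do not
use that hypothesis. We do not use the new algorithms either. We reduce
instead from {\em small-space search}: given $O(n)$ input bits, is there an
$n$-bit witness that is accepted by a fixed verifier running in polynomial
time and space $O(\sqrt n)$? Our reductions are unconditional. To read them
as lower bounds, one must assume that at least one such problem has no
savings. This assumption is ours and is not a standard one.

The answer to our question depends on whether a few control variables can
certify the value of any one of many data variables, whatever values the
others have. We call a constraint {\em $b$-opaque} if certifying the value
$b$ requires linearly many control variables. Our results are as follows.
\begin{itemize}
\item If $\CC$ is 0-opaque or 1-opaque, then $\QSAT_i(\CC)$ has savings for
every $i$. Under the assumption, and for all large $i$, these two classes
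and the four tractable ones are the only cases with savings.
\item Under the same assumption we classify $\QSAT(\CC)$. The criterion
involves a second, order-sensitive form of opacity.
\item For arity at most three we list the opaque constraints. They include
not-all-equal and one-in-three, with any pattern of negations. In the hard
cases of this arity, savings with just two blocks would already give
savings for CNF satisfiability with $m$ clauses of width $k\leq m$ whenever
$mk=o(n^2)$.
\end{itemize}
For larger arities we do not give a procedure that decides opacity. We show
that such a procedure would also decide which Boolean constraints have
linear non-redundancy, a much-studied property~\cite{bck,rich}.

Section~\ref{s:prel} contains the definitions and tools.
Section~\ref{s:bounded} treats bounded alternation,
Section~\ref{s:unbounded} treats unbounded alternation, and
Section~\ref{s:which} examines the criterion.

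\section{Preliminaries}
\label{s:prel}

\subsection{Quantified Constraint Applications}

We follow the notation of~\cite{cks,hem}. A {\em constraint} is a Boolean
function. An {\em application} of it fills its arguments with variables,
possibly repeated, or with constants. We identify a set $S$ of applications
with their conjunction. Throughout, $\CC$ is a finite set of constraints.
It is {\em Schaefer} if its members are all Horn, all anti-Horn, all
affine, or all bijunctive.

A {\em $\CC$ expression} is a fully quantified set of applications of
$\CC$. $\QSAT_c(\CC)$ is the problem of evaluating $\CC$ expressions.
$\QSAT_{i,c}(\CC)$ is its restriction to $i$ alternating blocks, of which
the last is existential. $\QSAT(\CC)$ and $\QSAT_i(\CC)$ are the versions
without constants. (For even $i$, \cite{hem} asks whether the expression is
false, which does not affect running times.) All these problems are in P if
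$\CC$ is Schaefer~\cite{sch,cks,dal}.

A set $S(X,Y)$ {\em perfectly implements} a constraint $C$ if
$C(X)\equiv\exists Y\,S(X,Y)$. If $\CC$ is not Schaefer, then applications
of $\CC$ with constants perfectly implement every constraint~\cite{sch}.
Hence a condition checked by a circuit with $g$ binary gates can be imposed
with $O(g)$ new variables in the last block, where the hidden constant
depends only on $\CC$. We use this without further comment.

Hemaspaandra's gadgets remove constants at negligible cost.

\begin{lemma}[after~\cite{hem}]
\label{l:const}
If $\CC$ is not Schaefer, constants can be removed from a $\CC$ expression
by adding $O(1)$ universal variables at the front and $O(1)$ variables to
the first existential block.
\end{lemma}

\begin{proof}
We may assume that $\CC$ contains no constant function. Replace 0 and 1 by
new variables $f$ and $t$. By the case analysis in~\cite[Section~3]{hem},
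$\CC$ perfectly implements without constants the matrix of one of
\[
\begin{array}{ll}
\exists ft\;(\overline f\wedge t),&
\forall yz\,\exists ft\;(f\to y)\wedge(z\to t),\\
\forall f\,\exists t\;(f\neq t),\qquad&
\forall xyz\,\exists ft\;{\rm SymOR}_1(x,f,y)\wedge{\rm SymOR}_1(x,z,t).
\end{array}
\]
Here ${\rm SymOR}_1(x,y,z)$ is $y\to z$ if $x=0$ and $z\to y$ if $x=1$. The
second row is needed only when $\CC$ is invariant under complementing all
arguments, and then exchanging the constants 0 and 1 does not change the
value of an expression. Add the gadget, placing its variables as stated.
Some value of its universal variables forces $(f,t)=(0,1)$. Every value
permits $(f,t)=(0,1)$ or, in the second row, one of $(0,1)$ and $(1,0)$. So
the truth value is preserved. \qed
\end{proof}

\subsection{Exhaustive Search}

All algorithms are deterministic, and $O^*$ hides polynomial factors.

\begin{definition}
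A {\em small-space search problem} is given by an integer $c\geq1$ and a
Turing machine $M$ with read-only input that runs in polynomial time and
work space $O(\sqrt N)$ on inputs of length $N$. The problem is to decide,
given $I\in\{0,1\}^{cn}$, whether $M$ accepts $Iw$ for some
$w\in\{0,1\}^n$. The {\em small-space search hypothesis} states that some
such problem cannot be solved in time $O^*(2^{(1-\varepsilon)n})$ for any
$\varepsilon>0$.
\end{definition}

Every logarithmic-space verifier is allowed. Since $M$ may take any
polynomial time, the usual translation into 3-SAT has far more than $n$
variables, and a $2^{o(n)}$ algorithm for 3-SAT does not yield savings
through it.

A search problem {\em reduces tightly} to an evaluation problem if, for
every $\eta>0$, its instances can be mapped in polynomial time to
expressions with at most $(1+\eta)n+O(1)$ variables that are true exactly
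for the yes-instances. Savings for the evaluation problem then give savings
for the search problem.

We need the following form of Nepomnja\v{s}\v{c}i\u{\i}'s
simulation~\cite{nep}.

\begin{lemma}
\label{l:nep}
For each $M$ and $c$ as above there is an odd $\rho$ with the following
property. Given $n$, one can construct in time polynomial in $n$ a circuit
$\Gamma$ of size $o(n)$, on $o(n)$ variables $Y_1,\ldots,Y_\rho$, such that
for all strings $z$ of length $N=(c+1)n$,
\[
M\mbox{ accepts }z\iff
\exists Y_1\forall Y_2\cdots\exists Y_\rho\;[\Gamma\wedge z_a=\beta].
\]
The binary number $a$ and the bit $\beta$ are part of $Y_\rho$, and
$\Gamma$ implies $0\leq a<N$.
\end{lemma}

\begin{proof}
A configuration of $M$, including its input head position, has
$O(\sqrt n)$ bits. Let $p=\Theta(n^{1/4})$ be a power of two, and let $d$
be a constant such that $M$ halts within $p^d$ steps. Let $M$ idle after
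halting. The existential player lists $p+1$ configurations, from the
initial one to an accepting one, and claims that consecutive ones are
$p^{d-1}$ steps apart. The universal player picks a consecutive pair, which
is subdivided in the same way. After $d$ rounds a single step remains. The
existential player names its input position $a$ and the bit $\beta$ read
there. The circuit checks the endpoints of all lists and the final step.
It has size $O(n^{3/4}\log n)$, and $\rho=2d+1$. \qed
\end{proof}

\subsection{Shattering}

A set $F$ of assignments {\em shatters} a set $D$ of variables if every
assignment to $D$ extends to a member of $F$. In particular, $F$ shatters
$\emptyset$ iff $F\neq\emptyset$. For an ordered set $D$, write $D_{<x}$
for $\{y\in D\mid y<x\}$.

Let $B$ be linearly ordered and $F\subseteq\{0,1\}^B$. An assignment $u$ to
$B_{<x}$ is a {\em branch point at $x$} if it extends to members of $F$
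with both values of $x$. Call $D\subseteq B$ {\em good} for $F$ if $F$
shatters $D$ and, for each $x\in D$, the branch points at $x$ shatter
$D_{<x}$. The next lemma is a version of the Sauer--Shelah lemma, as
sharpened by Pajor and by Anstee, R\'onyai, and Sali (see~\cite{ars}).

\begin{lemma}
\label{l:count}
At least $|F|$ sets are good for $F$. Consequently, if every good set has
at most $|B|/4$ elements, then $|F|\leq2^{0.82|B|}$.
\end{lemma}

\begin{proof}
Use induction on $|B|$; the case $B=\emptyset$ is clear. Let $z$ be the
last variable. Let $F'$ and $F''$ be the sets of assignments to $B-\{z\}$
with at least one and with two extensions in $F$, so $|F|=|F'|+|F''|$. If
$D$ is good for $F'$, it is good for $F$. If $D$ is good for $F''$, then
$D\cup\{z\}$ is good for $F$. This proves the first claim. The second
follows from $\sum_{j\leq\ell/4}\binom{\ell}{j}\leq2^{0.82\ell}$. \qed
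\end{proof}

\begin{lemma}
\label{l:union}
Suppose that $E_{x,1}\cup\cdots\cup E_{x,r}$ shatters $D-\{x\}$ for each
$x\in D$. Then there are an index $l$ and a set $D'\subseteq D$ with
$|D'|\geq|D|/2r$ such that $E_{x,l}$ shatters $D'-\{x\}$ for each
$x\in D'$. The same holds with $D_{<x}$ and $D'_{<x}$ in place of
$D-\{x\}$ and $D'-\{x\}$.
\end{lemma}

\begin{proof}
Let $N_x$ be $D-\{x\}$ or $D_{<x}$, as appropriate. Let $p_{x,l}$ be the
fraction of assignments to $N_x$ that extend to members of $E_{x,l}$.
Choose $l$ with $\sum_xp_{x,l}\geq|D|/r$. For a uniformly random
$J\subseteq D$, let $D'$ consist of the $x\in J$ for which $E_{x,l}$
shatters $J\cap N_x$. By Lemma~\ref{l:count}, $E_{x,l}$ shatters at least a
fraction $p_{x,l}$ of the subsets of $N_x$. So $x\in D'$ with probability
at least $p_{x,l}/2$, and some $J$ gives $|D'|\geq|D|/2r$. \qed
\end{proof}

\section{Savings in the Polynomial Hierarchy}
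\label{s:bounded}

For an assignment $\alpha$, let $\alpha^x$ be $\alpha$ with the value of
$x$ flipped. For a set $S$ of applications and $b\in\{0,1\}$, let
\[
F_x^b(S)=\{\alpha\mid\alpha(x)=b,\ \alpha\mbox{ satisfies }S,\
\alpha^x\mbox{ does not}\}.
\]
In such an assignment, the other variables certify that $x=b$. We omit $S$
when it is clear.

\begin{definition}
\begin{enumerate}
\item A set $H$ of variables is a {\em switch} for $S$ if some assignment
$h_0$ to $H$ makes $S$ true regardless of the other variables.
\item Let $H$ be a switch for $S$ and let $D$ be a set of variables
disjoint from $H$. The triple $(S,H,D)$ is a {\em $b$-reader} if $F_x^b$
shatters $D-\{x\}$ for all $x\in D$. It is a {\em sequential $b$-reader}
if, for some linear order on $D$, $F_x^b$ shatters $D_{<x}$ for all
$x\in D$.
\item A constraint $C$ is {\em $b$-opaque} if there is a constant $K$ such
that $|D|\leq K|H|$ for all $b$-readers made of applications of $C$. It is
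{\em strongly $b$-opaque} if this holds for all sequential $b$-readers.
\item $\CC$ is (strongly) $b$-opaque if each of its members is.
\end{enumerate}
\end{definition}

A reader may have any number of variables outside $H\cup D$. Shrinking $D$
leaves a reader, and strong opacity implies opacity.

\begin{theorem}
\label{t:bounded}
\begin{enumerate}
\item If $\CC$ is 0-opaque or 1-opaque, there is an $\varepsilon>0$ such
that, for every $i$, $\QSAT_{i,c}(\CC)$ can be solved in time
$O^*(2^{(1-\varepsilon/i)n})$.
\item For every small-space search problem there is an $i_0$ such that the
following holds for all $i\geq i_0$ and all $\CC$ that are not Schaefer.
The problem reduces to $\QSAT_i(\CC)$ with $O(n)$ variables. If $\CC$ is
neither 0-opaque nor 1-opaque, it reduces tightly.
\end{enumerate}
\end{theorem}

\begin{corollary}
Assume the small-space search hypothesis. There is an $i_0$ such that for
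all $i\geq i_0$ and all $\CC$ the following holds. If $\CC$ is Schaefer,
$\QSAT_i(\CC)$ is in {\rm P}. Otherwise, if $\CC$ is 0-opaque or 1-opaque,
$\QSAT_i(\CC)$ has savings but no $2^{o(n)}$ algorithm. In all remaining
cases it has no savings.
\end{corollary}

The proof uses three lemmas. The first says that mixing opaque constraints
does not produce large readers.

\begin{lemma}
\label{l:mix}
\begin{enumerate}
\item If $\CC$ is (strongly) $b$-opaque, there is a $K\geq1$ such that
$|D|\leq K|H|$ for all (sequential) $b$-readers over $\CC$.
\item If $\CC$ is 0-opaque and 1-opaque, there is a $K\geq1$ such that
$|D|\leq K|H|$ whenever $H$ is a switch for a set $S$ over $\CC$, $D$ is
disjoint from $H$, and $F_x^0\cup F_x^1$ shatters $D-\{x\}$ for all
$x\in D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S_l\subseteq S$ consist of the applications of the $l$th constraint,
regarded as a formula in all the variables of $S$. Then $H$ is a switch for
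$S_l$, and $F_x^b(S)\subseteq\bigcup_lF_x^b(S_l)$. So part~1 follows from
Lemma~\ref{l:union}. Part~2 follows from part~1 and Lemma~\ref{l:union}
with $r=2$. \qed
\end{proof}

The second lemma is the standard branching algorithm. It shows that only
formulas with a small switch can be difficult. Let $k\geq2$ bound the
arities, and define $\gamma>0$ by $2^{(1-\gamma)k}=2^k-1$.

\begin{lemma}
\label{l:branch}
Let $S$ be a set of applications of arity at most $k$ on $n$ variables.
\begin{enumerate}
\item Given $s\leq n$, in time $O^*(2^{n-\gamma s})$ one can either find a
switch with fewer than $s$ variables or evaluate any given quantification
of $S$.
\item Given a set $B$ of at most $n/2$ variables, in time
$O^*(2^{n-\gamma n/2})$ one can determine, for all $x$ and $b$, which
assignments to $B$ extend to members of $F_x^b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Build a tree of partial assignments. A node that assigns at least $s$
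variables is a leaf. If at some other node all applications have become
identically true, we have found a switch. Otherwise choose an application
that has not. If it has $r$ unassigned variables, branch on its at most
$2^r-1\leq2^{(1-\gamma)r}$ satisfying assignments.

Give weight $2^{-(1-\gamma)j}$ to a node that assigns $j$ variables. The
children of a node weigh no more than the node, so the leaves have total
weight at most 1. Since $j<s+k$ throughout, the tree has size
$O^*(2^{(1-\gamma)s})$. If no switch is found, every satisfying assignment
extends a leaf with $j\geq s$, and these leaves have
$\sum2^{n-j}\leq2^{n-\gamma s}$ extensions in all. List the satisfying
assignments, store them in a trie in quantifier order, and evaluate the
trie from the bottom up, treating missing children as false.

Taking $s=n$ decides satisfiability in time $O^*(2^{(1-\gamma)n})$. An
assignment $u$ to $B$ extends to a member of $F_x^b$ iff, for some
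$A\in S$, it is consistent with
$(x=b)\wedge S\wedge\neg A|_{x=1-b}$. Testing this for all $u$ takes time
$O^*(2^{|B|+(1-\gamma)(n-|B|)})$, which proves part~2. \qed
\end{proof}

The third lemma turns large readers into cheap perfect implementations of
table lookup. Selecting a datum by its row and column is the idea behind
the reductions for clauses in~\cite{cip,gl}. Here the rows are copies of an
arbitrary reader.

\begin{lemma}
\label{l:read}
Suppose that $\CC$ is neither Schaefer nor strongly $b$-opaque, and let
$\delta>0$. In time polynomial in $m$ one can construct a set
$R^b(e,a,v_0,\ldots,v_{m-1},W)$ of applications of $\CC$, where $e$ is a
bit, $a$ has $\lceil\log_2m\rceil$ bits, and $|W|\leq\delta m+O(\log m)$,
such that:
\begin{enumerate}
\item If $R^b$ holds and $e=1$, then $a<m$ and $v_a=b$.
\item If $e=0$, then $\exists W\,R^b$ holds.
\item If $e=1$, $a<m$, and $v_a=b$, then for all $v_0,\ldots,v_{a-1}$ there
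are $v_{a+1},\ldots,v_{m-1}$ for which $\exists W\,R^b$ holds.
\end{enumerate}
If $\CC$ is not $b$-opaque, we can arrange that item~3 holds for {\em all}
$v_{a+1},\ldots,v_{m-1}$. We then call $R^b$ {\em exact}.
\end{lemma}

\begin{proof}
Fix a sequential $b$-reader $(S,H,D)$ with $D=\{x_0<\cdots<x_{d-1}\}$,
where $d$ is a power of two and $d/(|H|+1)$ is sufficiently large. If $\CC$
is not $b$-opaque, take a $b$-reader. Let $L=\lceil m/d\rceil$.

The set $W$ contains padding variables $v_m,\ldots,v_{Ld-1}$ and copies
$H_0,\ldots,H_{L-1},H_*$ of $H$. For each $j<d$, it also contains a copy
$y^{(j)}$ of every variable $y\notin H\cup\{x_j\}$ of $S$. Let $S_j(H',v)$
be $S$ with $H'$ in place of $H$, $v$ in place of $x_j$, and $y^{(j)}$ in
place of every other $y$. The set $R^b$ consists of $S_j(H_l,v_{ld+j})$ for
all $l<L$ and $j<d$, together with implementations of two conditions:
\begin{description}
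\item[(i)] $H_l=H_*$ if $e=1$ and $l=\lfloor a/d\rfloor$, and $H_l=h_0$
otherwise.
\item[(ii)] If $e=1$, then $a<m$ and $S_j(H_*,1-b)$ is false for
$j=a\bmod d$.
\end{description}
The variables $y^{(j)}$ do not depend on $l$, so there are $O(1)$ of them.
Condition~(ii) has a circuit of size $O(\log m)$. The copies $H_l$ and
condition~(i) cost $O(L(|H|+1))$ variables, with a constant that depends
only on $\CC$. By the choice of $d$, this is at most $\delta m+O(1)$.

If $e=1$ and $a=ld+j$, then $R^b$ says that $S_j(H_*,v_a)$ is true and
$S_j(H_*,1-b)$ is false. This proves item~1. For item~2, set every $H_l$ to
$h_0$.

For item~3, let $a=ld+j$ and choose $\alpha\in F_{x_j}^b$ with
$\alpha(x_{j'})=v_{ld+j'}$ for all $j'<j$. For $j'>j$, set
$v_{ld+j'}=\alpha(x_{j'})$. In the exact case we can instead choose
$\alpha$ to match any given values. Put $H_l=H_*=\alpha|_H$, and
$y^{(j')}=\alpha(y)$ for all $y$ and $j'$. Set the other copies of $H$ to
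$h_0$. Each $S_{j'}(H_l,v_{ld+j'})$ evaluates to $S(\alpha)$, which is
true. The copies of $S$ with other indices $l$ are true because of $h_0$.
Finally, $S_j(H_*,1-b)$ evaluates to $S(\alpha^{x_j})$, which is false.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{t:bounded}]
For part~1, assume by symmetry that $\CC$ is 1-opaque, and take $K$ from
Lemma~\ref{l:mix}. Let $S$ be the matrix of the given expression. Put
$\ell=\lfloor n/2i\rfloor$ and $s=\lfloor\ell/4K\rfloor$. By
Lemma~\ref{l:branch}, we either finish in time $O^*(2^{n-\gamma s})$ or
find a switch $H$ with $K|H|\leq\ell/4$.

The largest block contains a set $B$ of $\ell$ variables outside $H$.
Quantify $B$ first within its block. For $Z\in\{0,1\}^B$ and $x\in B$ with
$Z(x)=1$, call $(Z,x)$ {\em critical} if $Z$ extends to a member of
$F_x^1$. Lemma~\ref{l:branch} finds all critical pairs. If $(Z,x)$ is not
critical, then $S|_Z$ implies $S|_{Z^x}$ for all values of the other
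variables. We define a set $F\subseteq\{0,1\}^B$ by cases.
\begin{description}
\item[$B$ is existential.] Let $F$ contain those $Z$ for which $(Z,x)$ is
critical whenever $Z(x)=1$. From any $Z$, repeatedly flipping a
noncritical 1 leads to some $Z'\in F$ such that $S|_Z$ implies $S|_{Z'}$.
\item[$B$ is universal.] Let $F$ contain those $Z$ for which $(Z^x,x)$ is
critical whenever $Z(x)=0$. From any $Z$, repeatedly flipping a 0 that
violates this condition leads to some $Z'\in F$ such that $S|_{Z'}$ implies
$S|_Z$.
\end{description}
In both cases, restricting $B$ to range over $F$ preserves the value of the
expression. In both cases, if $F$ shatters $D$, then $(S,H,D)$ is a
1-reader. Indeed, given $x\in D$ and values for $D-\{x\}$, take a member of
$F$ with these values, and with $x=1$ in the first case and $x=0$ in the
second. Hence $|D|\leq\ell/4$, and $|F|\leq2^{0.82\ell}$ by
Lemma~\ref{l:count}. We evaluate the restricted expression exhaustively.
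The total time is
\[
O^*(2^{n-\gamma s}+2^{n-\gamma n/2}+2^{n-0.18\ell}),
\]
which proves part~1.

For part~2, apply Lemma~\ref{l:nep} to $z=Iw$, where the bits of $I$ are
constants. The instance is a yes-instance iff
\[
\exists w\exists Y_1\forall Y_2\cdots\exists Y_\rho\;
[\Gamma\wedge(Iw)_a=\beta].
\]
The test $(Iw)_a=\beta$ has a circuit of size $O(n)$, which gives a $\CC$
expression with $O(n)$ variables. If $\CC$ is neither 0-opaque nor
1-opaque, replace the test instead by
\[
R^0(\overline\beta,a,Iw,W_0)\wedge R^1(\beta,a,Iw,W_1),
\]
where both sets are exact, $\overline\beta$ is a variable constrained to
differ from $\beta$, and the new variables join the last block. The
expression now has at most $n+2\delta(c+1)n+o(n)$ variables, and $\delta$
is arbitrary. Lemma~\ref{l:const} removes the constants at the cost of one
block. So $i_0=\rho+1$ works, and larger $i$ are reached with dummy blocks.
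\qed
\end{proof}

\section{Savings with Unbounded Alternation}
\label{s:unbounded}

The algorithm above needs one large block. Without it, the order in which
variables are revealed matters.

\begin{theorem}
\label{t:unbounded}
If $\CC$ is Schaefer, strongly 0-opaque, strongly 1-opaque, or both
0-opaque and 1-opaque, then $\QSAT_c(\CC)$ has savings. Otherwise every
small-space search problem reduces tightly to $\QSAT(\CC)$, so
$\QSAT(\CC)$ has no savings under the small-space search hypothesis.
\end{theorem}

\begin{proof}
Assume that $\CC$ is not Schaefer. Up to exchanging 0 and 1 there are three
cases. In the first two, take $K$ from the relevant part of
Lemma~\ref{l:mix}, and put $\ell=\lfloor n/2\rfloor$ and
$s=\lfloor\ell/4K\rfloor$. As before, we may assume that we have a switch
$H$ with $K|H|\leq\ell/4$. Let $B$ consist of the first $\ell$ variables
outside $H$, in quantifier order.

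\begin{description}
\item[$\CC$ is strongly 1-opaque.]
Use Lemma~\ref{l:branch} to find, for each $x\in B$, the assignments $u$ to
$B_{<x}$ that do not extend to members of $F_x^1$. Under such a $u$,
$S|_{x=1}$ implies $S|_{x=0}$. So the usual recursive evaluation need only
try $x=0$ if $x$ is existential, and only $x=1$ if $x$ is universal.

Let $F\subseteq\{0,1\}^B$ be the set of assignments that obey this rule at
every $x$. Every branch point of $F$ at $x$ extends to a member of $F_x^1$.
Hence $(S,H,D)$ is a sequential 1-reader for every good $D$. By
Lemma~\ref{l:count}, the recursion has at most
$|F|\,2^{n-\ell}\leq2^{n-0.18\ell}$ leaves.

\item[$\CC$ is 0-opaque and 1-opaque.]
Let $F$ be the set of $Z\in\{0,1\}^B$ such that
$S|_Z\not\equiv S|_{Z^x}$ whenever $Z(x)=1$. This inequivalence means that
$Z$ extends to a member of $F_x^1$ or $Z^x$ extends to a member of $F_x^0$.
So Lemma~\ref{l:branch} finds all equivalent neighbors. By repeatedly
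flipping 1's, we compute for every $Z$ a representative $Z'\in F$ with
$S|_Z\equiv S|_{Z'}$. If $F$ shatters $D$, then $F_x^0\cup F_x^1$ shatters
$D-\{x\}$ for each $x\in D$. Thus $|F|\leq2^{0.82\ell}$ by
Lemmas~\ref{l:mix} and~\ref{l:count}.

Cut the quantifier prefix after the last variable of $B$. The first part
consists of $B$ and some $p\leq\ell/4$ variables of $H$. Evaluate the rest
of the expression for each member of $F$ and each assignment to these $p$
variables. This takes time $O^*(|F|\,2^{n-\ell})$. Then evaluate the first
part with $2^{\ell+p}\leq2^{5n/8}$ table lookups.

\item[$\CC$ is neither 0-opaque nor strongly 1-opaque.]
Lemma~\ref{l:read} gives an exact $R^0$, but $R^1$ may disturb the later
data. We will write the witness in a constant-weight code. Then ones have
to be read only to check the weight of a codeword, and that can be done
before the later codewords are chosen.

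Fix a large $\lambda$, and $h$ with $\binom{2h}{h}\geq2^\lambda$ and
$2h=\lambda+O(\log\lambda)$. A {\em codeword} is a string of length $2h$
with exactly $h$ ones. Fix a map from the codewords onto
$\{0,1\}^\lambda$. We encode $w$ by $q=\lceil n/\lambda\rceil$ rows
$r_0,\ldots,r_{q-1}$ of $2h$ variables each.

For each pair $(a,\beta)$ with $a<N$ we define $J=\binom{2h}{h}$
{\em certificates}, which are $h$-tuples of variables or constants. If
position $a$ of $Iw$ is encoded in row $r_j$, consider the codewords that
give this position the value $\beta$. Each contributes the tuple of
variables of $r_j$ at which it is 0. If position $a$ lies in $I$ and holds
$\beta$, take the tuple of constants 0. In all cases, fill up the list with
tuples of constants 1.

With $\Gamma$ and the $Y_j$ from Lemma~\ref{l:nep}, the prefix is
\[
\exists r_0\forall c_0\cdots\exists r_{q-1}\forall c_{q-1}\;
\exists Y_1\forall Y_2\cdots\exists Y_\rho.
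\]
The $c_j$ are single bits, called challenges. All further variables join
the last block. For each column $p\leq2h$, the matrix contains a set
$R^1(e_p,\tau,r_{0,p},\ldots,r_{q-1,p},W_p)$. For each $\mu\leq J$ and
$\nu\leq h$, it contains an exact $R^0$ with enabling bit $e'_\mu$ and
address $2a+\beta$. The $2N$ data of this set are the $\nu$th entries of
the $\mu$th certificates. Finally, the matrix imposes two conditions:
\begin{itemize}
\item If some $c_j$ is 1, then $\tau$ is the least such $j$, and at least
$h$ of the $e_p$ are 1.
\item If no $c_j$ is 1, then $\Gamma$ holds and some $e'_\mu$ is 1.
\end{itemize}

Suppose that $M$ accepts $Iw$. The existential player writes codewords for
$w$ until she is challenged. If she never is, she wins the game of
Lemma~\ref{l:nep} and enables only an all-zero certificate for the final
$(a,\beta)$. If the first challenge is $c_j$, she enables only the $h$
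columns in which $r_j$ has a 1. She fills the later entries of these
columns as item~3 of Lemma~\ref{l:read} requires. She can do so because all
rows are existential and the columns are disjoint.

Conversely, fix a winning strategy, and consider the rows that it produces
when there is no challenge. Each $r_j$ has at least $h$ ones, since the
opponent could have set $c_j=1$. Decode the rows that are codewords and
fill in the rest of $w$ arbitrarily. If a certificate in row $r_j$ is all
zero, then $r_j$ equals the corresponding codeword. So an all-zero
certificate for $(a,\beta)$ implies $(Iw)_a=\beta$. The strategy therefore
wins the game of Lemma~\ref{l:nep}, and $M$ accepts $Iw$.

The number of variables is at most
\[
2hq+O(q)+2h\delta q+2Jh\delta N+o(n),
\]
where the constant in $O(q)$ depends only on $\CC$. Choosing first
$\lambda$ large and then $\delta$ small makes this at most
$(1+\eta)n+O(1)$. Lemma~\ref{l:const} removes the constants. \qed
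\end{description}
\end{proof}

\section{Which Constraints Are Opaque}
\label{s:which}

Let $A$ be a binary constraint. A ternary constraint is a {\em gated $A$}
if, after permuting its arguments, it is $g\vee A(y,z)$ or
$\overline g\vee A(y,z)$.

\begin{theorem}
\label{t:ternary}
For a constraint $C$ of arity at most three, the following are equivalent.
\begin{enumerate}
\item $C$ is strongly 1-opaque.
\item $C$ is 1-opaque.
\item $C$ is not a gated $y\vee z$, $y\to z$, $y=z$, or $y\neq z$.
\end{enumerate}
The same holds for 0-opacity, with $\overline y\vee\overline z$ in place of
$y\vee z$.
\end{theorem}

\begin{proof}
By symmetry it suffices to treat 1-opacity. Clearly 1 implies 2. For each
of the four listed constraints $A$, some value of $y$ forces $z=1$, and
each value of $z$ is compatible with some value of $y$. So if $C$ is a
gated $A$, then $\{C(g,y_j,z_j)\mid j\leq m\}$ is a 1-reader with
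$H=\{g\}$ and $D=\{z_1,\ldots,z_m\}$. Hence 2 implies 3.

Assume 3, and let $(S,H,D)$ be a sequential 1-reader. We show that
$|D|\leq3|H|$.

We first simplify $S$. Delete the applications that are identically true.
Each remaining one contains a variable of $H$. If it also contains two
variables $y,z$ outside $H$, it is a gated $A(y,z)$ whose gate is in $H$.
By 3, $A$ is false, a conjunction of literals, or
$\overline y\vee\overline z$. In the first two cases, split the application
into clauses with at most one variable outside $H$. In the last case delete
it, since flipping $y$ or $z$ from 1 to 0 cannot falsify it. Also delete
everything that contains no variable of $D$. None of this shrinks any
$F_x^1$ with $x\in D$. Each remaining {\em condition} involves one variable
of $D$, at most two variables of $H$, and no others.

Identify an assignment to $H$ with its difference from $h_0$, a vector in
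$\mathbb F_2^H$. We process $D$ in order and maintain:
\begin{itemize}
\item an assignment $\sigma$ to some of the processed variables;
\item a subspace $V\subseteq\mathbb F_2^H$ that contains the vector of
every satisfying assignment extending $\sigma$;
\item a partition of $H$ such that each vector of $V$ is constant on each
class;
\item a forest on the classes, whose edges have distinct processed
variables, not assigned by $\sigma$, as labels.
\end{itemize}
Initially $\sigma$ and the forest are empty, $V=\mathbb F_2^H$, and the
classes are singletons. Let $x$ be the next variable.

Suppose that, for some condition on $x$ and some $b$, the vectors of $V$
that allow $x=b$ span a proper subspace of $V$. Then set $\sigma(x)=b$ and
replace $V$ by this subspace. This happens at most $|H|$ times.

Otherwise, choose $\alpha\in F_x^1$ extending $\sigma$, and a condition
that $\alpha^x$ violates. Let $V'$ be the projection of $V$ to the
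variables of $H$ in this condition, and let $T_b\subseteq V'$ consist of
the vectors that allow $x=b$. Both $T_0$ and $T_1$ contain 0 and span $V'$,
and $\alpha$ shows that $T_1\not\subseteq T_0$. This is impossible if
$\dim V'\leq1$. So the condition is an application of $C$ to $x$ and two
distinct variables $y,y'\in H$, with $V'=\mathbb F_2^2$, $|T_0|=3$, and
$|T_1|\geq3$.

If $|T_1|=4$, then $C$ is a 3-clause with a positive literal, contrary
to~3. So $T_0$ and $T_1$ omit distinct nonzero vectors. If these agree in a
coordinate, then $C$ is a gated equality or disequality, again contrary
to~3. Hence they are $01$ and $10$. Thus one value of $x$ imposes
$v_y\leq v_{y'}$ on the vector $v$, and the other imposes
$v_{y'}\leq v_y$.

Since $V'=\mathbb F_2^2$, the variables $y$ and $y'$ lie in different
classes. Join these classes by an edge labeled $x$. If this closes a cycle,
extend $\sigma$ to the labels on the cycle so that their inequalities all
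point the same way around it. They then force equality. Remove the edges of
the cycle, merge its classes, and restrict $V$ to the vectors that are
constant on the new class. The invariants are preserved.

A cycle with $j\geq2$ edges lowers the number of classes by $j-1\geq j/2$,
and the final forest has no more edges than classes. So at most $2|H|$
edges are ever added, and $|D|\leq3|H|$. \qed
\end{proof}

The falsifying assignments of a gated constraint all agree in one
coordinate. This fails for the ternary not-all-equal and one-in-three
constraints, with any negations. On the other hand, the $k$-ary
not-all-equal constraint $\NAE_k$ with $k\geq4$ has the applications
$\NAE_k(g,y,z,0,\ldots,0)$ and $\NAE_k(g,y,z,1,\ldots,1)$. These are a
gated $y\vee z$ and a gated $\overline y\vee\overline z$.

\begin{corollary}
$\QSAT_c(\CC)$ has savings when $\CC$ consists of all binary constraints,
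the clause $x\vee y\vee z$, and the ternary not-all-equal and one-in-three
constraints with all patterns of negations. Under the small-space search
hypothesis, $\QSAT_i(\{\NAE_k\})$ has no savings for $k\geq4$ and all large
$i$.
\end{corollary}

In the hard ternary cases there is an obstacle to savings even with two
blocks. For 3CNF this is the argument of~\cite{cip,gl}.

\begin{theorem}
Suppose that $\CC$ has arity at most three and is not Schaefer, not
0-opaque, and not 1-opaque. From a CNF formula with $n$ variables and $m$
clauses of width at most $k\leq m$, one can compute in polynomial time a
$\forall\exists$ $\CC$ expression without constants that has
$n+O(\sqrt{mk})$ variables and is true iff the formula is unsatisfiable.
\end{theorem}

\begin{proof}
By Theorem~\ref{t:ternary}, for each $b$ there is a gated constraint
$C_b(g,y,z)$ in $\CC$, up to the order of the arguments, with the following
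property. When its binary constraint is in force, some value of $y$ forces
$z=b$, and each value of $z$ is compatible with some $y$.

Repeating clauses if necessary, arrange them in
$L=\lceil\sqrt{mk}\rceil$ rows and $\lceil m/L\rceil$ columns. For the
clause in row $l$ and column $j$, choose variables or constants
$v^b_{l,j,p}$, for $b\in\{0,1\}$ and $p\leq k$, such that the clause is
false iff $v^b_{l,j,p}=b$ for all $b$ and $p$. Quantify the original
variables universally, and take all applications
$C_b(g_l^b,y_{j,p}^b,v_{l,j,p}^b)$ with existential $g^b_l$ and
$y^b_{j,p}$. Require that, for some $l$ and $j$, the gates $g^0_l,g^1_l$
put their constraints in force and all $y^b_{j,p}$ have their forcing
values. This costs $O(L+k\lceil m/L\rceil)=O(\sqrt{mk})$ variables.

The requirement implies that clause $(l,j)$ is false. Conversely, if that
clause is false, put only row $l$ in force, give column $j$ its forcing
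values, and choose the other $y$'s to be compatible with row $l$.
Lemma~\ref{l:const} removes the constants without adding a block. \qed
\end{proof}

Finally we turn to arbitrary arity. Let $A_1,\ldots,A_m$ be applications of
a constraint $P$, without constants, on $n$ variables. The sequence is
{\em non-redundant} if each $A_j$ is violated by an assignment $\alpha_j$
that satisfies all the others. It is a {\em chain} if $\alpha_j$ need only
satisfy the earlier ones. The largest possible $m$, as a function of $n$,
is the {\em non-redundancy}, respectively the {\em chain length}, of
$P$~\cite{bck,rich,bgp}. For $P$ of arity $r$, define
\[
P^+(y_1,\ldots,y_r,y'_1,\ldots,y'_r,x)=
(P(y_1,\ldots,y_r)\vee x)\wedge\bigwedge_{j\leq r}(y_j\neq y'_j).
\]

\begin{theorem}
$P^+$ is 1-opaque iff $P$ has non-redundancy $O(n)$. It is strongly
1-opaque iff $P$ has chain length $O(n)$.
\end{theorem}

\begin{proof}
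Given a non-redundant sequence [a chain], let $H$ consist of its variables
and a primed copy of each. For $j<m$, apply $P^+$ to the arguments of
$A_j$, their copies, and a new variable $x_j$. The assignment $\alpha_m$
shows that $H$ is a switch. The assignment $\alpha_j$ forces $x_j=1$ and
leaves the other [the earlier] variables $x_{j'}$ free. So we have a
[sequential] 1-reader with $|H|=2n$ and $|D|=m-1$.

Conversely, let $(S,H,D)$ be a [sequential] 1-reader over $P^+$. Since $H$
is a switch, the first $2r$ arguments of each application are constants or
lie in $H$. For $x\in D$, take $\alpha_x\in F_x^1$ that is 0 on $D-\{x\}$
[on $D_{<x}$]. Some application with last argument $x$ has a $P$-part $A_x$
that $\alpha_x$ violates. Moreover, $\alpha_x$ satisfies $A_{x'}$ whenever
$\alpha_x(x')=0$. Replacing the constants by two new variables gives a
non-redundant sequence [a chain] of length $|D|$ on $|H|+2$ variables.
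\qed
\end{proof}

We do not know whether every opaque constraint is strongly opaque. If so,
the criteria of Theorems~\ref{t:bounded} and~\ref{t:unbounded} coincide at
every arity, as they do for arity at most three.

\end{document}
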